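# A Short Proof of Logarithmic Regret for Spectrum Reuse with Sufficient Exploration

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the logarithmic regret theorem of Zhang, Tay, Li, Esseghir and Gaïti for their Centralized Channel Allocation (CCA) policy. The main step is a one-line recursion for an exponential moment, which replaces the usual analysis of $\epsilon$-greedy learning. We assume that the exploration constant is large enough relative to the sensitivity of the optimal allocation. The original statement omits such a condition, but the original proof needs a stronger one. We show that it cannot be dropped: without it, a network of seven users can have polynomial regret. Under this condition and the original parameter restrictions, the regret is $O(\log n)$ whenever the intervals between exact re-optimizations grow at most geometrically. It is $\Theta(\log n)$ unless there is only one channel and no interference.**

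***Index Terms*—Cognitive radio, spectrum reuse, multi-armed bandit, $\epsilon$-greedy learning.**

## I. Introduction

In opportunistic spectrum access, secondary users (SUs) transmit over licensed channels that they find idle. When the idle probabilities are unknown, choosing a channel is a multi-armed bandit problem. Policies with logarithmic regret were given in [2], [3] for networks in which all SUs interfere. In [1], interference is described by a graph, so that distant SUs can share a channel. The CCA policy proposed there combines $\epsilon$-greedy learning at each SU with occasional optimization at a central processor. The main result, [1, Theorem 1], states that its regret over $n$ slots is $\Theta(\log n)$.

The proof in [1] rests on two earlier results. Its upper bound uses a concentration lemma whose proof is referred to [5, Theorem 3]. That argument controls the number of exploration samples by Bernstein's inequality, sums Hoeffding bounds over the possible sample sizes, and then estimates the resulting expressions. Its lower bound is reduced to the single-user bound quoted in [3], which goes back to [6]. The closest related result is in [4], where an $\epsilon$-greedy policy on a conflict graph has logarithmic regret for an exploration constant chosen according to the gap between allocations. The analysis of forced exploration in [7] also sums over sample sizes.

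In this paper, we avoid estimating sample sizes altogether. The expectation of a suitable exponential of the observations shrinks by a factor $1-1/t$ in slot $t$, and these factors telescope. Exponential supermartingales are a standard tool for adaptively sampled means (see, e.g., [8]), and the square-root likelihood ratio that we use to order the channels is the classical Bhattacharyya bound [9]. The simplification comes from keeping the contraction that exploration produces in each slot. We know of no earlier use of this step for the present problem, although it is elementary and may be folklore.

Our contributions are the following:

1) We prove the regret theorem under an explicit condition on the exploration constant (Assumption 2), excluding from the lower bound the case of one channel and no interference. This covers every choice of exploration parameters to which the proof in [1] applies, and it does not require increasing optimization intervals. Beyond elementary inequalities, we use only Hoeffding's lemma.
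2) We show that the theorem is false if only the parameter restrictions printed in [1] are imposed. It therefore cannot be proved exactly as printed.

Section II describes the model. Section III recalls the policy and states the theorem, and Section IV states the counterexample. We conclude in Section V. The proofs are in the appendices.

## II. Problem Formulation

Let $\mathcal M$ be a set of $M\ge2$ SUs, forming the vertices of an interference graph $G$. Let $\mathcal N=\{1,\dots,N\}$ be the set of channels. The state $S_j(t)$ equals 1 if channel $j$ is idle in slot $t$, and 0 otherwise. The states are independent over channels and slots, with means
$$1\ge\mu_1>\dots>\mu_N>0.$$
The SUs know neither the means nor their order. A silent SU is said to use the null channel $0$, with $\mu_0=0$.

In each slot, an SU picks one channel and observes its state without error. It transmits successfully if the channel is idle and no neighbor has picked it. A *profile* $\rho=(\rho_i)_{i\in\mathcal M}$ of choices thus has expected reward
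$$U(\rho)=\sum_{i\in\mathcal M}\mu_{\rho_i}\mathbf 1\{\rho_m\ne\rho_i\text{ for every neighbor }m\text{ of }i\}.$$
An *allocation* is a profile in which no two neighbors share a channel of $\mathcal N$. The benchmark is
$$\text{(P0)}\qquad U^*=\max_{\text{allocations }\pi}\ \sum_{i\in\mathcal M}\mu_{\pi_i}.$$
Silencing all colliding SUs turns any profile into an allocation with the same reward. Hence, if $\rho(t)$ is the profile in slot $t$, the loss $L_t=U^*-U(\rho(t))$ lies in $[0,M]$. The regret of a policy $\psi$ is
$$R(n,\psi)=\sum_{t=1}^n\mathbb E[L_t].\tag{1}$$

These definitions follow the verbal description in [1], from which two of its displayed formulas differ. Its equation (2) multiplies by $\mu_j$ a count that already requires channel $j$ to be idle, whereas we include this factor once. Its constraint (4) also separates SUs with a common neighbor, whereas we separate only neighbors, as its reward model does.

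Let $g$ be the smallest positive value of $U^*-U(\rho)$ over the finitely many profiles. As in [1, Appendix B], we measure the sensitivity of (P0) by a number $\Delta_2>0$ with the following property:

> If $\nu\in[0,1]^N$ and $\max_j|\nu_j-\mu_j|<\Delta_2/2$, then every solution of (P0) with $\nu$ in place of $\mu$ is optimal for $\mu$.

Any such number may be used. One valid choice is $\Delta_2=g/M$, since the value of each allocation then changes by less than $g/2$.

We write $\mathcal P$ for probability and $\log$ for the natural logarithm. Implied constants may depend on the network and the policy parameters, but not on time. Table I lists the notation used in the proofs.

**TABLE I. Summary of notation**

| Symbol | Definition |
|---|---|
| $T_{i,j}(t)$ | number of times SU $i$ senses channel $j$ before slot $t$ |
| $\bar X_{i,j}(t)$ | mean of those observations (arbitrary if there are none) |
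| $a$ | exploration constant $\delta/\gamma^2$ |
| $\epsilon_t$ | exploration probability $\min\{1,aN/t\}$ |
| $t_k$, $l_k$ | optimization times and intervals $l_k=t_{k+1}-t_k$ |

## III. Centralized Channel Allocation Policy

### A. CCA policy

Fix parameters $\gamma,\delta>0$ and an infinite sequence of slots $1=t_0\le t_1<t_2<\cdots$. Algorithm 1 restates the policy $\psi^{\rm CCA}$ from Algorithms 1 and 2 of [1]. Ties are broken arbitrarily, and so are the ranks held before $t_1$.

**Algorithm 1: The policy $\psi^{\rm CCA}$**

1. At the start of slot $t_k$, $k\ge1$, an arbitrary SU reports its estimates. The processor sorts them as $\nu_1\ge\dots\ge\nu_N$, finds an exact solution $\pi$ of (P0) for $\nu$, and gives each SU $i$ the rank $r_i=\pi_i$.
2. In slot $t$, the *greedy choice* of SU $i$ is the channel of $\mathcal N$ with its $r_i$-th highest estimate, or the null channel if $r_i=0$.
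3. Independently of everything else, each SU *explores* with probability $\epsilon_t$, by picking a uniformly random channel of $\mathcal N$. Otherwise it uses its greedy choice.

As in the pseudocode of [1], an SU with a null rank still explores. Step 2 may use either the current estimates or those from the latest $t_k$. Both versions appear in [1], and our proofs cover both.

The first assumption collects the parameter restrictions of [1].

*Assumption 1:* We have $0<\gamma<\min\{1,\Delta_1\}$ and $\delta>\max\{2,5\gamma^2\}$, where $\Delta_1\le\mu_j-\mu_{j+1}$ for all $1\le j<N$.

*Assumption 2:* The exploration constant satisfies $a\ge1+2/\Delta_2^2$.

Assumption 2 holds whenever $\gamma<\Delta_2$ and $\delta\ge2+\gamma^2$. The proof in [1] applies its Lemma 1 with $\Delta=\Delta_2$, which requires $\gamma<\min\{1,\Delta_2\}$ and $\delta>5$. Assumption 2 is therefore weaker than what that proof needs.

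### B. Regret bounds

The following result is proved in Appendix A.

*Theorem 1:* Suppose that Assumptions 1 and 2 hold, and that $l_k\le c\,l_{k-1}$ for some $c>0$ and all $k\ge2$. Then $R(n,\psi^{\rm CCA})\in O(\log n)$. If $N\ge2$ or $G$ has an edge, then $R(n,\psi^{\rm CCA})\in\Theta(\log n)$.

The exception in the lower bound is needed. If $N=1$, $\mu_1=1$ and $G$ has no edges, no loss occurs from slot $t_2$ onward.

The further hypothesis $l_k>l_{k-1}$ of [1] is not needed. It is used there to claim that only $O(\log n)$ optimizations occur in $n$ slots, which fails for $l_k=k+1$. We bound the loss in each slot, so the number of optimizations plays no role.

## IV. Regret under Insufficient Exploration

Assumption 1 lets the SUs learn the order of the channels. On a general graph, the optimal allocation also depends on the values of the means. Two allocations can be nearly tied even when the means are far apart. The next result, proved in Appendix B, shows that this can defeat the policy.

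*Proposition 1:* Let $0<\gamma<1/2$, $\delta>2$ and $0<\beta<1$, and take $l_k=2^{k+1}$ for $k\ge0$. There is a network with $M=7$ and $N=2$ that satisfies Assumption 1, together with a fixed choice of reporting SU, for which
$$R(n,\psi^{\rm CCA})\in\Omega(n^{1-\beta}).$$

This schedule satisfies both schedule hypotheses of [1, Theorem 1]. The parameter range includes the values $\gamma=0.1$ and $\delta=5.1$ used in the simulations of [1], although our network is different.

## V. Conclusion

We have shown that the CCA policy has regret $O(\log n)$ under Assumptions 1 and 2 when the optimization intervals grow at most geometrically. The matching lower bound holds unless there is one channel and no interference. Both bounds come from a telescoping moment estimate and a calculation in a single slot. Assumption 2 cannot be omitted, but we do not claim that its constant is sharp.

## Appendix A: Proof of Theorem 1

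Let $K=\lceil aN\rceil$. Let $\mathcal F_t$ contain the history before slot $t$, together with the ranks and greedy choices for slot $t$.

*Lemma 1:* Let $h$ be an affine function with $\phi:=\mathbb E[e^{h(S_j(1))}]\le1-1/a$. Then, for every SU $i$ and every $t\ge1$,
$$\mathcal P\big(h(\bar X_{i,j}(t))\ge0\big)\le K/t.$$

*Proof:* Since $h$ is affine,
$$Z_t:=\exp\Big(\sum_{s<t:\ \rho_i(s)=j}h(S_j(s))\Big)=\exp\big(T_{i,j}(t)\,h(\bar X_{i,j}(t))\big).$$
The event in the lemma therefore implies $Z_t\ge1$. Let $p_t=\mathcal P(\rho_i(t)=j\mid\mathcal F_t)$. The state $S_j(t)$ is independent of $\mathcal F_t$ and $\rho_i(t)$, so
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]=\big(1-p_t(1-\phi)\big)Z_t.\tag{2}$$
The factor in (2) is at most 1, so $\mathbb E[Z_t]\le1$ for all $t$. For $t\ge K$, exploration gives $p_t\ge a/t$, and the factor is at most $1-1/t$. Hence, for $t\ge K$,
$$\mathbb E[Z_t]\le\prod_{s=K}^{t-1}\Big(1-\frac1s\Big)=\frac{K-1}{t-1}\le\frac Kt.$$
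Markov's inequality finishes the proof, the case $t<K$ being trivial. ∎

*Lemma 2:* In slot $t$, each of the following statements fails with probability at most $2MNK/t$.

(i) Under Assumption 1: $\bar X_{i,1}(t)>\dots>\bar X_{i,N}(t)$ for all $i$.

(ii) Under Assumption 2: $|\bar X_{i,j}(t)-\mu_j|<\Delta_2/2$ for all $i$ and $j$.

*Proof:* (i) Fix $j<N$, and put $q=\mu_{j+1}$ and $p=q+\gamma$, so that $0<q<p<\mu_j\le1$. Let $h$ be the increasing affine function with
$$e^{h(1)}=\sqrt{p/q},\qquad e^{h(0)}=\sqrt{(1-p)/(1-q)}.$$
The mean of $e^{h}$ under the Bernoulli($q$) law and the mean of $e^{-h}$ under the Bernoulli($p$) law both equal
$$\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{(p+1-q)(q+1-p)}=\sqrt{1-\gamma^2}\le1-\frac1a.$$
The first inequality is Cauchy–Schwarz, and the second follows from $a>2/\gamma^2$. Raising the Bernoulli parameter from $p$ to $\mu_j$ only lowers the mean of $e^{-h}$. Thus Lemma 1 applies to $h$ on channel $j+1$ and to $-h$ on channel $j$. Except with probability $2K/t$, it gives
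$$h(\bar X_{i,j+1}(t))<0<h(\bar X_{i,j}(t)).$$
Take a union bound over $i$ and $j$.

(ii) Hoeffding's lemma [10] states that $\mathbb E[e^{\lambda(S-\mathbb E S)}]\le e^{\lambda^2/8}$ for every real $\lambda$ and every random variable $S\in[0,1]$. For $h(x)=\pm2\Delta_2(x-\mu_j)-\Delta_2^2$, it gives
$$\mathbb E[e^{h(S_j(1))}]\le e^{-\Delta_2^2/2}\le\frac1{1+\Delta_2^2/2}\le1-\frac1a.$$
Apply Lemma 1 with both signs and take a union bound. ∎

We now prove the theorem. Let $t\in[t_k,t_{k+1})$ with $k\ge2$. Then
$$t<t_k+c\,l_{k-1}\le(1+c)t_k.$$
Let $H_t\in\mathcal F_t$ be the event that (i) and (ii) hold in both slots $t_k$ and $t$. By Lemma 2, $\mathcal P(H_t^c)\in O(1/t)$. On $H_t$, the processor has returned an optimal allocation $\pi$, whichever SU reported. Every SU also orders the channels correctly, so the greedy choices form exactly $\pi$.

*Upper bound.* On $H_t$, there is no loss unless some SU explores. Therefore
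$$\mathbb E[L_t]\le M\big(\mathcal P(H_t^c)+M\epsilon_t\big)\in O(1/t).\tag{3}$$

*Lower bound.* Every optimal allocation $\pi$ can be made strictly worse by moving one SU to a channel of $\mathcal N$:

- If $N\ge2$, some SU uses channel 1, since otherwise moving any SU there would improve $\pi$. Move that SU to channel 2.
- If $N=1$ and $G$ has an edge, some SU is silent. By optimality, it has a neighbor on channel 1. Move the silent SU to channel 1, so that the two collide.

In either case no SU gains, because $\pi$ has no collisions, and the loss is at least $g$. Given $\mathcal F_t$, on $H_t$, this SU explores this channel while no other SU explores with probability $(\epsilon_t/N)(1-\epsilon_t)^{M-1}$. Since $L_t\ge0$ always,
$$\mathbb E[L_t]\ge g\,\mathcal P(H_t)\,\frac{\epsilon_t}N(1-\epsilon_t)^{M-1}=\frac{ga+o(1)}t.\tag{4}$$

The slots before $t_2$ contribute between $0$ and $Mt_2$ to (1). Summing (3) and (4) over the remaining slots proves the theorem. ∎

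## Appendix B: Proof of Proposition 1

Let $G$ consist of an isolated SU, numbered 7, and a tree on six SUs. The tree has two adjacent centers, each with two leaves. SU 7 always reports. Take
$$\mu_1=1,\qquad\mu_2=\tfrac12e^{-\beta/a}.$$
Assumption 1 holds with $\Delta_1=1/2$.

Consider allocations on the tree for channel values $1$ and $x\in(0,1)$. Its only independent set with more than three vertices is the set of four leaves. If these get channel 1, the best value is $4+x$. Otherwise the best value is $3+3x$, attained by the bipartition. If $x>1/2$, every solution thus puts at most three SUs of the tree on channel 1. Under the true means, such an allocation loses at least
$$(4+\mu_2)-(3+3\mu_2)=1-2\mu_2>0.$$

Since $a>8$, every SU explores in slots 1 to 4. Let $A$ be the event that SU 7 senses channel 1 in slot 1 and channel 2 in slots 2, 3 and 4, finding the latter busy, idle and idle. Then $\mathcal P(A)>0$. On $A$, we have $\bar X_{7,1}(t)=1>\bar X_{7,2}(t)$ for all $t\ge3=t_1$. Being isolated, SU 7 then always receives rank 1, and it senses channel 2 only when exploring.

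Let $t\in[t_k,t_{k+1})$ with $k\ge2$. Let $T$ count the slots in $[5,t_k)$ in which SU 7 explores channel 2, so that $\mathbb E[T]\le a\log t$. Let $D$ be the event that channel 2 is idle in at least half of these slots. The event $D$ is independent of $A$.

Given $T$, the observed states are independent Bernoulli($\mu_2$) variables. At least half of their $2^T$ patterns belong to $D$, and each pattern has probability at least $\mu_2^T$. By Jensen's inequality,
$$\mathcal P(D)\ge\tfrac12\mathbb E\big[(2\mu_2)^T\big]\ge\tfrac12(2\mu_2)^{a\log t}=\tfrac12t^{-\beta}.$$
On $A\cap D$, the reported estimates satisfy $\nu_1=1$ and
$$1>\nu_2\ge\frac{2+T/2}{3+T}>\frac12.$$
The processor therefore returns an allocation that loses at least $1-2\mu_2$.

The SUs play this allocation in slot $t$ unless one of them explores in that slot, or misorders the channels at $t_k$ or $t$. By Lemma 2(i), which does not use Assumption 2, and since $t\le3t_k$, these exceptions have probability $O(1/t)$. Hence
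$$\mathbb E[L_t]\ge(1-2\mu_2)\Big(\tfrac12\mathcal P(A)\,t^{-\beta}-O(1/t)\Big).$$
Summing over $t$ gives $R(n,\psi^{\rm CCA})\in\Omega(n^{1-\beta})$. ∎

## References

[1] Y. Zhang, W. P. Tay, K. H. Li, M. Esseghir, and D. Gaïti, "Learning temporal-spatial spectrum reuse," *IEEE Trans. Commun.*, vol. 64, no. 7, pp. 3092–3103, 2016.

[2] K. Liu and Q. Zhao, "Distributed learning in multi-armed bandit with multiple players," *IEEE Trans. Signal Process.*, vol. 58, no. 11, pp. 5667–5681, 2010.

[3] A. Anandkumar, N. Michael, A. K. Tang, and A. Swami, "Distributed algorithms for learning and cognitive medium access with logarithmic regret," *IEEE J. Sel. Areas Commun.*, vol. 29, no. 4, pp. 731–745, 2011.

[4] M. Lelarge, A. Proutiere, and M. S. Talebi, "Spectrum bandit optimization," arXiv:1302.6974, 2013.

[5] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Mach. Learn.*, vol. 47, no. 2–3, pp. 235–256, 2002.

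[6] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, no. 1, pp. 4–22, 1985.

[7] H. Qi, F. Guo, and L. Zhu, "Forced exploration in bandit problems," arXiv:2312.07285, 2023.

[8] A. Garivier and O. Cappé, "The KL-UCB algorithm for bounded stochastic bandits and beyond," in *Proc. Conf. on Learning Theory*, 2011.

[9] T. Kailath, "The divergence and Bhattacharyya distance measures in signal selection," *IEEE Trans. Commun. Technol.*, vol. 15, no. 1, pp. 52–60, 1967.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
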